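# SHARP ORDERS OF CONVERGENCE FOR EQUATIONS WITH MEASURE AND EULER SCHEMES IN OPTIMAL CONTROL WITH INDEPENDENT CONSTRAINTS OF ARBITRARY ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract.** A smooth finite-dimensional optimal control problem with mixed constraints and state constraints of arbitrary orders is compared with the problem in which Lebesgue measure on intervals of length at most $\delta$ is lumped into atoms. This includes the explicit and implicit Euler schemes. We assume a Lipschitz optimal control, quadratic growth, independent active constraints, state constraints inactive at the initial time, and a controllability condition if there are terminal equations. The contact sets may have any structure. If $q\ge2$ is the highest order, the $L^2$ error of the control is $O(\delta^{q/(2q-1)})$. This order is attained, on suitable refinements of uniform grids, whenever a constraint of order $q$ has a curved boundary arc with multiplier density bounded away from zero. On uniform grids, Euler's method has first order for all such problems with given orders if and only if the orders are all equal or none exceeds two. In the remaining cases the best exponent is found; if a constraint of order zero or one is present, this last result assumes that the derivative of the control has bounded variation.

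**Mathematics Subject Classification.** 49M25, 49K40, 65L70.

**Key words and phrases.** Integral equation with measure, mixed constraints, state constraints of higher order, Euler scheme, quadratic growth, order reduction.

## § 1. Introduction

This paper determines how far an optimal control moves when the measure in the equation of motion acquires small atoms. Dzhgarkava [1] derived necessary conditions of optimality for a class of equations containing

$$x(t)=x^0+\int_0^t g(x(s),u(s))\,d\sigma(s),\tag{1.1}$$

under constraints $h(x,u)\le0$ (see [2], [3] for the present state of such conditions). State constraints of any order are admitted in [1], and the set of active indices may change arbitrarily. At a jump of $\sigma$, the integral used there gives
$$x(t+)=x(t)+g(x(t+),u(t+))\,(\sigma(t+)-\sigma(t)).$$
A step function $\sigma$ therefore turns the problem into its implicit Euler discretization. So our question contains that of the order of convergence of the simplest direct method.

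First order convergence is known for regular mixed constraints [4] and for state constraints of order one [5–7]; see also [8] for the implicit scheme. For higher orders there are stability theorems for the continuous problem [9], studies of the irregular behaviour of discrete solutions [10], and methods that treat junction times as unknowns [11]. We know of no general estimate for Euler's method in this case beyond the exponent $1/2$ that comes from comparing optimal values (cf. [12, § 4.4]).

There are five sections. In the second we state the problem and our assumptions (A)–(C): a Lipschitz optimal control, quadratic growth, and nondegeneracy of the constraints. We do not assume finitely many junction points.

The third section treats the linearized constraints and a covering property which is uniform with respect to the measure. Its three lemmas adapt, respectively, the surjectivity argument of [13], the Graves–Robinson method [1, § 2], [14], and Maurer's integrated multipliers [15].

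In the fourth section we prove that the $L^2$ error of the control is $O(\delta^\gamma)$, where $\delta$ is the largest atom. Let $p$ and $q$ be the lowest and highest orders of the constraints, and let $k=\max\{p,2\}$.

| Measures | Orders | $\gamma$ |
|---|---|---|
| all those of § 2 | $q\le1$ | $1$ |
| all those of § 2 | $q\ge2$ | $q/(2q-1)$ |
| uniform grids | $q\le k$ | $1$ |
| uniform grids | $q>k$ | $(2q-1)/(4q-2k-2)$ |

For $p\le1$, the last line needs a control whose derivative has bounded variation. The third line gives first order for a single state constraint of any order. The proof uses no discrete multipliers. We find one shift of the control that nearly carries the admissible set of either problem onto that of the other, and then use quadratic growth as in [12, § 4.4].

The fifth section shows that the exponents below one cannot be improved. The second line is exact in every problem where a constraint of order $q$ has a curved boundary arc with multiplier density bounded away from zero. For example, for a bar resting on a parabola, bisecting some cells of a uniform grid raises the error from $O(\delta)$ to order $\delta^{2/3}$.

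## § 2. Equations with Measure and Statement of the Problem

Let $\mathcal J=[0,1]$. The norms of $L^r(\mathcal J)$ and $W^{j,r}(\mathcal J)$ are written $\|\cdot\|_r$ and $\|\cdot\|_{j,r}$. The letters $C,c$ denote positive constants independent of the measure.

**Definition 2.1.** A *scale* is a closed set $T\subseteq\mathcal J$ containing $0$ and $1$. The components of $\mathcal J\setminus T$ are its *gaps*, and $\delta$ is the greatest length of a gap. A finite scale is a *grid*, and its points are *nodes*.

Put $t^-=\max(T\cap[0,t])$ and $t^+=\min(T\cap[t,1])$. Fix $\vartheta\in[0,1]$ and let
$$(Sx)(t)=(1-\vartheta)x(t^-)+\vartheta x(t^+),\qquad \omega(t)=(1-\vartheta)t^-+\vartheta t^+-t .$$
The operator $P$ replaces a function on each gap by its mean and leaves it unchanged on $T$. Let $U_T=\{u\in L^\infty:Pu=u\}$. For any $u\in L^\infty$ consider the equation

$$x(t)=x^0+\int_0^t g(Sx(s),u(s))\,ds.\tag{2.1}$$

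Suppose $\sigma$ in (1.1) is scalar and increases from $0$ to $1$. Taking $\sigma$ as the new time gives (2.1) with $\vartheta=1$ and $u\in U_T$, where $T$ is the closure of the range of $\sigma$. On a grid, the values $\vartheta=0,\ 1,\ \frac12$ give the explicit Euler, implicit Euler and midpoint schemes.

The function $\omega(t)-(\vartheta-\frac12)(t^+-t^-)$ has mean zero on every gap, so its primitive is $O(\delta^2)$. Integration by parts gives, for Lipschitz $y$,

$$\int_0^t\omega y\,ds=(\vartheta-\tfrac12)\int_0^t(s^+-s^-)\,y\,ds+O(\delta^2\|y\|_{1,\infty}).\tag{2.2}$$

All spaces are finite-dimensional and all data are of class $C^\infty$. We deal only with processes near a fixed one, so we cut the data off outside a large ball. Time and an integral cost may be included among the state variables.

**Lemma 2.1.** *For small $\delta$, equation (2.1) has a unique solution $x_T[u]$. Writing $x[u]$ for $x_{\mathcal J}[u]$, we have*
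$$\|x_T[u]-x_T[u']\|_\infty\le C\|u-u'\|_1,\qquad \|x_T[u]-x[u]\|_\infty\le C\delta,$$
$$\max_{T}|x_T[Pu]-x_T[u]|\le C\|u-Pu\|_2^2.\tag{2.3}$$

*Proof.* Let $L$ be a Lipschitz constant of $g$, and let $e^{4L\delta}\le2$. In the norm $\max e^{-4Lt}|x(t)|$, the right-hand side of (2.1) is a contraction with ratio $\frac12$, both in $C(\mathcal J)$ and in $C(T)$. This gives existence, uniqueness and the first two estimates.

If $X$ is constant on the gaps and $G$ has bounded second derivatives, Taylor's formula gives
$$|PG(X,u)-G(X,Pu)|\le C\,P|u-Pu|^2.\tag{2.4}$$
For $t\in T$, the operator $P$ does not change integrals over $[0,t]$. So (2.4), with $G=g$ and $X=Sx_T[u]$, and the contraction in $C(T)$ give (2.3). ■

Let finitely many scalar functions $h_i(x,u)$, $i\ge1$, be given.

**Definition 2.2.** Put $h_i^{(0)}=h_i$ and $h_i^{(j+1)}=h^{(j)}_{ix}\,g$. The constraint $h_i\le0$ has *order* $q_i$ if $h_i^{(q_i)}$ is the first of these functions that depends on $u$. It is *mixed* if $q_i=0$ and *pure* otherwise.

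We assume all orders finite and put $p=\min q_i$, $q=\max q_i$, $k=\max\{p,2\}$. With $x=x_T[u]$, let $H_i^T(u)=h_i(x)$ for pure constraints and $H^T_i(u)=h_i(Sx,u)$ for mixed ones. Let $H_0^T(u)=h_0(x(1))$, where $h_0$ takes values in $\mathbb R^r$, $r\ge0$.

The problem $(P_T)$ is
$$J_T(u)=f(x_T[u](1))\to\inf,\qquad u\in U_T,\quad H_0^T(u)=0,\quad H_i^T(u)\le0\quad(i\ge1).$$
Pure constraints are imposed on $T$, and mixed ones almost everywhere. The index $T$ is omitted when $T=\mathcal J$.

Let $(\bar x,\bar u)$ be an admissible process of $(P)$. Derivatives written without arguments are taken along this process. Put $A=g_x$ and
$$\dot\xi_v=A\xi_v+g_uv,\quad \xi_v(0)=0,\qquad K_iv=h_{ix}\xi_v+h_{iu}v,\qquad K_0v=h_0'\xi_v(1).$$
Let $Z_i=\{t:h_i(\bar x(t),\bar u(t))=0\}$, and let $\Delta_i$ be the closed $\kappa$-neighbourhood of $Z_i$ in $\mathcal J$. The following conditions are assumed throughout.

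**(A)** The control $\bar u$ is Lipschitz. There are $c_0,\rho_0>0$ such that $J(u)\ge J(\bar u)+c_0\|u-\bar u\|_2^2$ for all admissible $u$ with $\|u-\bar u\|_\infty\le\rho_0$.

**(B)** For each $t$, the vectors $h^{(q_i)}_{iu}$ with $t\in Z_i$ are linearly independent. For pure constraints, $0\notin Z_i$.

**(C)** For some $\kappa>0$, the operator $K_0$ maps $\{v\in L^\infty:K_iv=0\text{ on }\Delta_i\text{ for all }i\ge1\}$ onto $\mathbb R^r$.

Condition (C) is void when the right end is free. Sufficient conditions for the Lipschitz property are given in [16], [17], and quadratic growth is studied in [13].

## § 3. Linearized Constraints and the Covering Property

Let $\Delta_i'$ be the closed $2\kappa$-neighbourhood of $Z_i$. Decreasing $\kappa$ preserves (C). By compactness we may therefore assume that the vectors $h_{iu}^{(q_i)}$ with $t\in\Delta_i'$ are independent uniformly in $t$, and that $0\notin\Delta_i'$ for pure constraints.

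If $\dot\xi=A\xi+y$, then

$$\frac d{dt}\big(h^{(j)}_{ix}\xi\big)=h^{(j+1)}_{ix}\xi+h^{(j)}_{ix}y,\qquad 0\le j<q_i.\tag{3.1}$$

When $y(t)$ has the form $g_uv$ or $g_{uu}[v,v]$, the last term vanishes for $j\le q_i-2$. In particular,

$$(K_iv)^{(j)}=h^{(j)}_{ix}\xi_v\quad(j<q_i),\qquad (K_iv)^{(q_i)}=h^{(q_i)}_{ix}\xi_v+h^{(q_i)}_{iu}v.\tag{3.2}$$

**Lemma 3.1.** *For any $\varphi_0\in\mathbb R^r$ and $\varphi_i\in W^{q_i,\infty}$ there is $v\in L^\infty$ such that $K_0v=\varphi_0$, $K_iv=\varphi_i$ on $\Delta_i$, and*
$$\|v\|_s\le C\Big(|\varphi_0|+\sum_{i\ge1}\|\varphi_i\|_{q_i,s}\Big)\quad\text{for } s=2 \text{ and } s=\infty.$$

*Proof.* The ends of the components of the sets $\Delta_i'$ divide $\mathcal J$ into finitely many intervals. We define $v$ on them from left to right.

For a mixed constraint we require $K_iv=\varphi_i$ on $\Delta_i'$. For a pure one, take a smooth $\chi_i$ equal to $1$ on $\Delta_i$ and to $0$ near the left ends of the components of $\Delta'_i$. On the component with left end $a$ we require
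$$K_iv=\chi_i\varphi_i+(1-\chi_i)\Pi .$$
Here $\Pi$ is the Taylor polynomial of $K_iv$ at $a$ of degree $q_i-1$. By (3.2) it is determined by the vector $\xi_v(a)$, which is already known.

The two sides have the same derivatives of order less than $q_i$ at $a$, so it suffices to equate the derivatives of order $q_i$. By (3.2), this gives at each $t$ a linear system for $v(t)$ with uniformly independent rows. Its solution of least norm is affine in $\xi_v(t)$, and substitution gives a linear differential equation for $\xi_v$ with bounded coefficients. Gronwall's inequality yields the estimates.

Finally, we correct $K_0v$ by a combination of $r$ fixed functions supplied by (C). ■

It follows that there are *continuous* $v^0,\dots,v^r$ such that

$$K_iv^0<0\ \text{ on }Z_i\ (i\ge1),\qquad K_0v^0=0,\qquad (K_0v^1,\dots,K_0v^r)=\mathrm{Id}.\tag{3.3}$$

Indeed, $v^1,\dots,v^r$ exist because continuous functions are dense in $L^1$. Take $v$ with $K_iv=-1$ on $\Delta_i$ and $K_0v=0$, and let $v_s(t)$ be its mean over $[t-s,t+s]\cap\mathcal J$. As $s\to0$, we have $K_iv_s\to-1$ uniformly on $Z_i$, and $K_0v_s\to0$. A small correction by $v^1,\dots,v^r$ gives $v^0$.

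For $u\in U_T$ we measure the violation of the constraints by
$$R_u(t)=\max_{\text{mixed}}\big(H_i^T(u)(t)\big)_+,\qquad N_u=\|R_u\|_1+|H_0^T(u)|+\max_{\text{pure}}\ \max_{t\in T}\big(H_i^T(u)(t)\big)_+ .$$

**Lemma 3.2.** *There is $\rho_1>0$ with the following property. If $\delta\le\rho_1$, $u\in U_T$ and $\|u-\bar u\|_\infty\le\rho_1$, then $(P_T)$ has an admissible control $u'$ with*
$$|u'(t)-u(t)|\le C\,(R_u(t)+N_u)\quad\text{a.e.}$$

*Proof.* All controls below lie within $O(\rho_1)$ of $\bar u$, and for them $H_i^T=H_i(\bar u)+O(\rho_1)$. Hence the $i$-th inequality needs checking only in a small fixed neighbourhood of $Z_i$.

By (B) and a partition of unity, there is a continuous $n$ with $h_{iu}n<-1$ on $Z_i$ for all mixed constraints. Put $u_1=u+R_uPn\in U_T$. For small $\rho_1$ we have $h_i(Sx_T[u],u_1)\le0$ for these constraints. By Lemma 2.1, $u_1$ violates every constraint by at most $b=CN_u$ in the uniform norm.

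Let $\|v\|_\infty=O(\rho_1)$ and $z=x_T[u_1+v]-x_T[u_1]$. Then $\|z\|_{1,\infty}\le C\|v\|_\infty$, so $\dot z=Az+g_uv+O(\rho_1\|v\|_\infty)$. Consequently, for all $i\ge0$,
$$H_i^T(u_1+v)=H_i^T(u_1)+K_iv+O(\rho_1\|v\|_\infty).$$

Fix $M$ so that $MK_iv^0+2\sum_{j\ge1}\|K_iv^j\|_\infty\le-2$ near $Z_i$ for $i\ge1$. Take
$$v=P\Big(Mbv^0+\sum_{j\ge1}\alpha_jv^j\Big),\qquad|\alpha|\le2b .$$
Since $Pv^j\to v^j$ uniformly as $\delta\to0$, for small $\rho_1$ we get
$$\Big|H_i^T(u_1+v)-H_i^T(u_1)-MbK_iv^0-\sum_{j\ge1}\alpha_jK_iv^j\Big|\le b .$$
Thus $u_1+v$ satisfies all the inequality constraints. Moreover, the map $\alpha\mapsto\alpha-H_0^T(u_1+v)$ takes the ball $|\alpha|\le2b$ into itself. By Brouwer's theorem it has a fixed point, at which $u'=u_1+v$ is admissible. ■

Relations (3.3) give Robinson's constraint qualification, so the Lagrange multiplier rule holds in normal form [12, Theorem 3.9]. The multiplier of a mixed constraint is a positive functional on $L^\infty$ annihilating $H_i(\bar u)$. It therefore annihilates every function that vanishes on $\Delta_i$. We obtain a vector $\lambda$ and, for the pure constraints, measures $\mu_i\ge0$ on $Z_i$ such that

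$$f'\xi_v(1)+\lambda K_0v+\sum_{\text{pure}}\int K_iv\,d\mu_i=0\tag{3.4}$$

whenever $K_iv=0$ on $\Delta_i$ for all mixed constraints.

**Lemma 3.3.** *If $p\ge2$, then $\bar u\in W^{p-1,\infty}$ and $\bar u^{(p-1)}$ has bounded variation.*

*Proof.* Define $\eta_i$, $\psi$ and $\pi$ by
$$\eta_i(t)=\int_t^1\frac{(s-t)^{p-1}}{(p-1)!}\,d\mu_i(s),\qquad -\dot\psi=\psi A+\sum\eta_ih_{ix}^{(p)},\quad\psi(1)=f'+\lambda h_0',$$
and $\pi=\psi+\sum\eta_ih_{ix}^{(p-1)}$. Let $\dot\xi=A\xi+y$, $\xi(0)=0$, with $y$ as described after (3.1). Then (3.1) and Taylor's formula give
$$\Lambda(\xi):=(f'+\lambda h_0')\xi(1)+\sum\int h_{ix}\xi\,d\mu_i=\int_0^1\pi y\,dt.$$
By (3.4), $\Lambda(\xi_v)=0$ for all $v$. Hence $\pi g_u=0$.

We next show that $\pi g_{uu}$ is positive definite. Take an interval $I$ and a unit vector $a$, and let $\xi$ correspond to $y=\frac12g_{uu}[a,a]\mathbf 1_I$. By (3.1), $h_{ix}\xi\in W^{q_i,\infty}$. So Lemma 3.1 gives $v$ with $K_iv=-h_{ix}\xi$ on $\Delta_i$ and $K_0v=-h_0'\xi(1)$.

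For small $s>0$ consider the controls $u=\bar u+s\,\mathrm{sign}(\sin nt)\mathbf 1_Ia+s^2v$. As $n\to\infty$, their trajectories converge uniformly to the solution of the averaged equation, which equals $\bar x+s^2(\xi+\xi_v)+O(s^4)$. Hence $N_u=O(s^4)$ for large $n$. We apply Lemma 3.2 and (A), divide by $s^2$ and let $s\to0$. This gives
$$c_0|I|\le f'\,(\xi+\xi_v)(1)=\Lambda(\xi+\xi_v)=\tfrac12\int_I\pi g_{uu}[a,a]\,dt .$$

The implicit function theorem now applies to $\pi g_u=0$. Locally in $t$, the control $\bar u$ is a smooth function of $(\bar x,\psi,\eta)$, and so is $(\dot{\bar x},\dot\psi)$. The class of functions whose $j$-th derivative has bounded variation is preserved by smooth superpositions, and it contains $\eta$ for $j\le p-1$. Induction on $j$ completes the proof. ■

## § 4. Upper Estimates of the Error

The principal error of the trajectory (cf. [18, § II.8]) is the solution of
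$$\dot\zeta=A(\zeta+\omega\dot{\bar x}),\qquad\zeta(0)=0 .$$
Clearly $\|\zeta\|_{1,\infty}\le C\delta$. The corresponding errors of the constraints are
$$e_0=h_0'\zeta(1),\qquad e_i=h_{ix}\zeta\ \ \text{(pure)},\qquad e_i=h_{ix}(\zeta+\omega\dot{\bar x})\ \ \text{(mixed)}.$$

**Lemma 4.1.** *Let $u,v\in L^\infty$, $d=\|u-\bar u\|_2$ and $\varepsilon\ge\max\{\delta,\|v\|_2\}$. Put*
$$Q=(|v|+\varepsilon)\big(|u-\bar u|+P|u-\bar u|+|v|+d+\varepsilon\big),\qquad\beta=f'\,(\zeta-\xi_v)(1).$$
*Then $\|Q\|_1\le C\varepsilon(\varepsilon+d)$, and*
$$J_T(u)=J(u+v)+\beta+O(\varepsilon(\varepsilon+d)),\qquad H_i^T(u)=H_i(u+v)+e_i-K_iv+r_i .$$
*Here $|r_i|\le C\varepsilon(\varepsilon+d)$ for $i=0$ and, on all of $\mathcal J$, for pure constraints. For mixed constraints, $|r_i|\le CQ$.*

*Proof.* The bound for $\|Q\|_1$ follows from the Cauchy–Schwarz inequality. Let $x=x_T[u]$ and $y=x[u+v]$. Lemma 2.1 gives
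$$\|x-y\|_\infty+\|Sx-y\|_\infty\le C\varepsilon,\qquad\|y-\bar x\|_\infty\le C(d+\varepsilon).$$
Hence $|\dot x-\dot{\bar x}|\le C(|u-\bar u|+d+\varepsilon)$. Integrating inside a gap and using that $\dot{\bar x}$ is Lipschitz, we find
$$|Sx-x-\omega\dot{\bar x}|\le C\delta\,(P|u-\bar u|+d+\varepsilon)\le CQ .$$
For $G=g$, and for $G=h_i$ with $q_i=0$, the mean value formula now gives
$$G(Sx,u)-G(y,u+v)=G_x(x-y+\omega\dot{\bar x})-G_uv+O(Q).\tag{4.1}$$
Taking $G=g$, we see that $z=x-y-\zeta+\xi_v$ satisfies $\dot z=Az+O(Q)$. Therefore
$$\|x-y-\zeta+\xi_v\|_\infty\le C\varepsilon(\varepsilon+d).\tag{4.2}$$
For mixed constraints we substitute (4.2) in (4.1) and note that $Q\ge\varepsilon(\varepsilon+d)$. The remaining assertions follow from (4.2) and the mean value formula. ■

Fix $\rho>0$ with $2\rho\le\min\{\rho_0,\rho_1\}$. We take it so small that $H_i^T(u)<0$ outside $\Delta_i$ whenever $\delta\le\rho$ and $\|u-\bar u\|_\infty\le2\rho$.

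**Definition 4.1.** Let $M_T$ be the set of admissible controls $w$ of $(P_T)$ with $\|w-\bar u\|_\infty\le\rho$. We call $w\in M_T$ an *approximate solution* if $J_T(w)\le\inf_{M_T}J_T+\delta^2$.

**Theorem 4.2.** *There are $\varepsilon_0,C>0$ with the following property. Suppose that a number $\varepsilon\ge\delta$ and a function $v$ satisfy*
$$\|v\|_2\le\varepsilon,\qquad\varepsilon+\|v\|_\infty\le\varepsilon_0,\qquad K_0v=e_0,\qquad|K_iv-e_i|\le\varepsilon^2\ \text{ on }\Delta_i.\tag{4.3}$$
*Then $M_T\ne\varnothing$, and every approximate solution $w$ satisfies $\|w-\bar u\|_2\le C\varepsilon$.*

*Proof.* We first carry $\bar u$ into $(P_T)$. Apply Lemma 4.1 to $u=\bar u-v$, for which $d\le\varepsilon$. It gives
$$J_T(u)=J(\bar u)+\beta+O(\varepsilon^2),\qquad H_0^T(u)=O(\varepsilon^2).$$
It also gives $H_i^T(u)\le C\varepsilon^2$ for pure constraints and $H_i^T(u)\le CQ$ for mixed ones.

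Since $\bar u$ is Lipschitz, $\|u-Pu\|_2\le C\varepsilon$. By (2.3), passing to $Pu$ changes the trajectory on $T$ by $O(\varepsilon^2)$. For mixed constraints, (2.4) then gives
$$H_i^T(Pu)\le C\,(PQ+P|u-Pu|^2+\varepsilon^2).$$
Thus $N_{Pu}\le C\varepsilon^2$ and $\|R_{Pu}\|_\infty\le C\varepsilon_0$. For small $\varepsilon_0$, Lemma 3.2 yields an element of $M_T$ at $L^1$ distance $O(\varepsilon^2)$ from $Pu$. By Lemma 2.1,
$$\inf_{M_T}J_T\le J(\bar u)+\beta+C\varepsilon^2.\tag{4.4}$$

We now carry an approximate solution $w$ back into $(P)$ by the same shift. Let $d=\|w-\bar u\|_2$. The trajectory $x_T[w]$ is affine on each gap and satisfies the pure constraints at its ends. Hence $H_i^T(w)\le C\delta^2$ on all of $\mathcal J$ for these constraints. By Lemma 4.1 and (4.3), the violations of $w+v$ in $(P)$ satisfy
$$N_{w+v}\le C\varepsilon(\varepsilon+d),\qquad R_{w+v}\le CQ\le C(|v|+\varepsilon).$$
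Lemma 3.2 gives an admissible control $w'$ of $(P)$ with
$$\|w'-w-v\|_1\le C\varepsilon(\varepsilon+d),\qquad\|w'-w\|_2\le C\varepsilon,\qquad\|w'-\bar u\|_\infty\le\rho_0 .$$
By Lemma 4.1 and (4.4),
$$J(w')\le J_T(w)-\beta+C\varepsilon(\varepsilon+d)\le J(\bar u)+C\varepsilon(\varepsilon+d).$$
The first order term $\beta$ has cancelled. Condition (A) now gives $d^2\le C\varepsilon(\varepsilon+d)$, whence $d\le C\varepsilon$. ■

It remains to choose $v$. We apply Lemma 3.1 with $\varphi_i=e_i$ for $i=0$ and for mixed constraints. For pure constraints we take approximations $\varphi_i$ of $e_i$. Then (4.3) holds with

$$\varepsilon=C\Big(\delta+\sum_{\text{pure}}\big(\|\varphi_i\|_{q_i,2}+\|e_i-\varphi_i\|_\infty^{1/2}\big)\Big),\tag{4.5}$$

provided that this number and the norms $\|\varphi_i\|_{q_i,\infty}$ are small. In each case below they tend to zero with $\delta$.

Let $y\in W^{j,\infty}$, $1\le j<q$. Extend $y$ beyond $\mathcal J$ by its Taylor polynomials of degree $j-1$. Convolve it with a smooth kernel of width $\ell\le1$ that reproduces polynomials of degree less than $j$. The result $y_\ell$ satisfies
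$$\|y-y_\ell\|_\infty\le C\ell^j\|y\|_{j,\infty},\qquad\|y_\ell\|_{q,\infty}\le C\ell^{j-q}\|y\|_{j,\infty}.\tag{4.6}$$
If $y^{(j)}$ has bounded variation, then also $\|y_\ell\|_{q,1}=O(\ell^{j+1-q})$. Combining this with (4.6), we get
$$\|y_\ell\|_{q,2}=O(\ell^{j+1/2-q}).\tag{4.7}$$

*Arbitrary scales.* For pure constraints $\|e_i\|_{1,\infty}\le C\delta$. If $q\le1$, we take $\varphi_i=e_i$ and get $\varepsilon=O(\delta)$. If $q\ge2$, we take $\varphi_i=(e_i)_\ell$ with $j=1$ and $\delta=\ell^{2q-1}$. Then (4.6) gives $\varepsilon=O(\ell^q)$.

If $\vartheta=\frac12$, variation of constants and (2.2) give $\zeta=O(\delta^2)$. The choice $\varphi_i=0$ then yields $\varepsilon=O(\delta)$ for every $q$.

*Uniform grids.* Here (2.2) gives $e_i=\delta e_i^0+O(\delta^2)$ for pure constraints, where
$$e_i^0=h_{ix}\zeta^0,\qquad\dot\zeta^0=A\zeta^0+(\vartheta-\tfrac12)A\dot{\bar x},\quad\zeta^0(0)=0 .$$
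By (A) and Lemma 3.3, $\bar u\in W^{k-1,\infty}$, so $e_i^0\in W^{k,\infty}$. If $q\le k$, we take $\varphi_i=\delta e_i^0$ and get $\varepsilon=O(\delta)$.

Let $q>k$, and suppose that $\bar u^{(k-1)}$ has bounded variation. By Lemma 3.3 this is automatic for $p\ge2$. Then $(e_i^0)^{(k)}$ has bounded variation. We take $\varphi_i=\delta(e_i^0)_\ell$ with $j=k$ and $\delta=\ell^{2q-k-1}$. From (4.6) and (4.7),
$$\|e_i-\varphi_i\|_\infty=O(\ell^{2q-1}),\qquad\|\varphi_i\|_{q,2}=O(\ell^{q-1/2}),\qquad\|\varphi_i\|_{q,\infty}=O(\ell^{q-1}).$$
Hence $\varepsilon=O(\ell^{q-1/2})$.

Together with Lemma 2.1, this proves the following theorem.

**Theorem 4.3.** *Let (A)–(C) hold and let $\delta$ be small. Then $M_T\neq\varnothing$, and every approximate solution $w$ satisfies*
$$\|w-\bar u\|_2+\|x_T[w]-\bar x\|_\infty\le C\delta^\gamma$$
*with the following exponents.*

*(a) On any scale, $\gamma=1$ if $q\le1$ or $\vartheta=\frac12$, and $\gamma=\dfrac q{2q-1}$ otherwise.*

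*(b) On uniform grids, $\gamma=1$ if all orders are equal or none exceeds two.*

*(c) On uniform grids with $q>k$, $\gamma=\dfrac{2q-1}{4q-2k-2}$, provided that $p\ge2$ or $\dot{\bar u}$ has bounded variation.*

On a grid, $J_T$ attains its minimum on $M_T$ by compactness. Suppose all steps are at least $\delta/2$. Then a minimizer satisfies $\|w-P\bar u\|_\infty\le C\delta^{\gamma-1/2}\to0$. For small $\delta$ it is therefore a true local minimizer of $(P_T)$.

## § 5. Exactness of the Estimates

The exponent $1$ cannot be exceeded on uniform grids when $\bar u$ is not constant, because $w$ is a step function. We now show that the other exponents are exact.

In this section $T$ is a grid with small $\delta$, $w\in M_T$ is a local minimizer of $(P_T)$, and $d=\|w-\bar u\|_2$. We fix a constraint $h=h_i$ of the highest order $q\ge2$ and write $\mu=\mu_i$, $e=e_i$. A node is a *contact* if $h(x_T[w])$ vanishes there.

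**Lemma 5.1.** *If $\varphi\in W^{q,\infty}$ vanishes at all contacts, then*
$$\Big|\int\varphi\,d\mu\Big|\le C(d+\delta)\|\varphi\|_{q,2}.$$

*Proof.* Take $v$ from Lemma 3.1 with $\varphi_i=\varphi$ and all other data zero. By (3.4), $f'\xi_v(1)=-\int\varphi\,d\mu$. Put $b=(d+\delta)\|v\|_2$ and $x=x_T[w]$, and let
$$\dot\xi=g_x(Sx,w)S\xi+g_u(Sx,w)v,\qquad\xi(0)=0 .$$
The coefficients are constant on the gaps. So at the nodes, $\xi$ is the derivative of $x_T[w+sPv]$ at $s=0$.

These coefficients differ from $A$ and $g_u$ by at most $C(|w-\bar u|+d+\delta)$. Also $\|S\xi-\xi\|_1\le\delta\|\dot\xi\|_1\le C\delta\|v\|_2$. Hence $\|\xi-\xi_v\|_\infty\le Cb$.

Consequently, the derivatives in the direction $Pv$ of $J_T$, of $H_0^T$ and of the pure $H_j^T$ at the nodes differ by $O(b)$ from $f'\xi_v(1)$, $K_0v$ and $K_jv$. For a mixed constraint the derivative is $P\big(h_{jx}(Sx,w)S\xi+h_{ju}(Sx,w)v\big)$, which differs from $PK_jv$ by $O(b)$ in $L^1$.

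Every node or gap where the $j$-th constraint is active lies in $\Delta_j$, and $K_jv=0$ there. Thus $N_{w+sPv}\le Cb|s|+o(s)$. Lemma 3.2 gives admissible controls tending to $w$ as $s\to0$, and local minimality yields
$$0\le s\,f'\xi_v(1)+Cb|s|+o(s).$$
Since $s$ may have either sign, the lemma follows. ■

Let $\mathcal L=\{-q,\dots,-1,1\}$. The *cell* with origin $\tau$ and size $\ell$ is the interval $[\tau-(q+1)\ell,\tau+2\ell]$. Its *windows* are the $q+1$ intervals of length $\ell/2$ centred at the points $\tau+l\ell$, $l\in\mathcal L$.

**Lemma 5.2.** *Let $1\le j<q$ and $\delta\le\ell^q$, and let $n$ disjoint cells of size $\ell$ lie in $Z_i$. Suppose that the middle half of every window has $\mu$-measure at least $m$. Suppose also that on each cell*
$$|e(t)-\Pi(t)-\alpha\delta\,(t-\tau)_+^j|\le M\delta\ell^{j+1}\tag{5.1}$$
*for some polynomial $\Pi$ of degree less than $q$ and some $\alpha$ with $|\alpha|\ge a$. Then there is $c>0$, depending only on the problem and on $M$, such that $\ell\le ca$ implies*
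$$d+\delta\ge c\sqrt n\,\min\{m\ell^{q-1/2},\ a\delta\ell^{j+1/2-q}\}.$$

*Proof.* Suppose first that at least half of the cells have a window without contacts. In one such window of each of these cells, place a nonnegative bump equal to $1$ on its middle half. For the sum $\varphi$ of these bumps,
$$\int\varphi\,d\mu\ge nm/2,\qquad\|\varphi\|_{q,2}\le C\sqrt n\,\ell^{1/2-q}.$$
Lemma 5.1 gives the first alternative in the minimum.

Otherwise, at least half of the cells have contacts in all their windows. Let $y=h(x[w])$. On the cells $h^{(q)}(\bar x,\bar u)=0$, so there
$$|y^{(q)}|=|h^{(q)}(x[w],w)|\le C(|w-\bar u|+d).$$
Hence on one of the cells in question the $L^2$ norm of $y^{(q)}$ is at most $Cd/\sqrt n$. On that cell, $y$ is within $Cd\,\ell^{q-1/2}/\sqrt n$ of a polynomial of degree less than $q$.

At a contact, Lemma 4.1 with $v=0$ gives $|y+e|\le C\delta(d+\delta)$. Using (5.1), $\delta\le\ell^q$ and $n\ell\le1$, we find a polynomial $\Pi_1$ of degree less than $q$ such that
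$$|\Pi_1(t)+\alpha\delta(t-\tau)_+^j|\le E:=C\big(d\,\ell^{q-1/2}/\sqrt n+\delta\ell^{j+1}\big)$$
at one point of each window. The first $q$ of these points lie to the left of $\tau$, so Lagrange's formula gives $|\Pi_1|\le CE$ on the cell. The last point then gives $a\delta\ell^j\le CE$. For $\ell\le ca$ this is the second alternative. ■

Put $\Gamma=h_{xx}[\dot{\bar x},\dot{\bar x}]$. This function measures the curvature of the constraint along the trajectory. On an interval contained in $Z_i$ we have $0=h^{(2)}=\Gamma+h_xA\dot{\bar x}$, and (3.1) gives

$$\dot e=h_x^{(1)}\zeta-\omega\Gamma.\tag{5.2}$$

**Theorem 5.3.** *Let (A)–(C) hold, $\vartheta\ne\frac12$ and $q\ge2$. Suppose that, for a constraint of order $q$, we have $d\mu\ge c\,dt$ and $\Gamma\ne0$ on some interval $I$. Then, for all large $N$, some gaps of the uniform grid with step $\delta=1/N$ can be bisected so that every local minimizer $w\in M_T$ on the resulting grid satisfies*
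$$\|w-\bar u\|_2\ge c\,\delta^{q/(2q-1)}.$$

*Proof.* We may take $I$ compact. It lies in $Z_i$. Let $\delta=\ell^{2q-1}$. Place in $I$ a family of $n\ge c/\ell$ cells of size $\ell$, with origins at nodes and at mutual distances at least $\ell$. For each origin $\tau$, bisect the gaps that meet $(\tau,\tau+2\ell)$.

By (2.2), on each cell
$$\int_\tau^t\omega\,ds=(\vartheta-\tfrac12)\,\delta\,\big[(t-\tau)-\tfrac12(t-\tau)_+\big]+O(\delta^2).$$
The function $\Gamma$ is Lipschitz, and $h_x^{(1)}\zeta$ has Lipschitz constant $O(\delta)$. So (5.2) gives (5.1) with $j=1$ and $\alpha=\frac12(\vartheta-\frac12)\Gamma(\tau)$.

Lemma 5.2 with $m=c\ell$ yields $d+\delta\ge c\ell^q$. It remains to note that $\delta=o(\ell^q)$. ■

We pass to examples. They are linear-quadratic problems with free right end and cost $\frac12\int_0^1|u-F(t)|^2dt$. The constraints are $y_i\ge0$, where $y_i^{(q_i)}=D_iu+\mathrm{const}$ and the constant rows $D_i$ form an invertible matrix.

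Choose functions $\bar y_i\ge0$ with $\bar y_i(0)>0$ and Lipschitz $\bar y_i^{(q_i)}$. They determine $\bar u$ and the initial values of the $y_i$ and their derivatives. Choose measures $\mu_i\ge0$ on the zero sets of the $\bar y_i$, and put
$$F=\bar u-\sum D_i^{*}\eta_i,\qquad\eta_i(t)=\int_t^1\frac{(s-t)^{q_i-1}}{(q_i-1)!}\,d\mu_i(s).$$
For $q_i=0$, $\eta_i$ is the density of $\mu_i$. Then
$$J(u)-J(\bar u)=\tfrac12\|u-\bar u\|_2^2+\sum\int y_i\,d\mu_i .$$
So (A)–(C) hold with multipliers $\mu_i$ as soon as $F$ is smooth. Smoothness is checked by means of the relation $\eta_i^{(q_i)}=(-1)^{q_i}\mu_i$. The discrete problems are strictly convex, so on the grids used here their solutions are the local minimizers found at the end of § 4.

For the constraint $z\ge0$ of order $q$ we use
$$\bar z=\varkappa\frac{(\frac12-t)_+^{2q-1}}{(2q-1)!}-(-1)^q\frac{(\frac12-t)_+^{2q}}{(2q)!},$$
where $\varkappa=1$ for even $q$ and $\varkappa=0$ for odd $q$. Let $\mu^0$ be Lebesgue measure on $[\frac12,1]$ plus an atom of mass $\varkappa$ at $\frac12$. Then $\bar z^{(2q)}-(-1)^q\mu^0$ is constant, so the corresponding $F$ is a polynomial.

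In particular, the system $x^{(q)}=u$ with $z=x-t^2/2$ satisfies the assumptions of Theorem 5.3, with $\Gamma=1$. For $q=2$ this is the bar mentioned in § 1.

**Theorem 5.4.** *Let $\vartheta\ne\frac12$, $p\ge0$ and $q>k=\max\{p,2\}$.*

*(a) There is a linear-quadratic problem satisfying (A)–(C), with polynomial coefficients and two constraints of orders $p$ and $q$, such that on all sufficiently fine uniform grids*
$$\|w-\bar u\|_2\ge c\,\delta^{(2q+1)/(4q-2k)}.$$

*(b) There is a linear-quadratic problem satisfying (A)–(C), with $C^\infty$ coefficients, several constraints of orders $p$ and $q$, and $\dot{\bar u}$ of bounded variation, such that along a sequence of uniform grids with $\delta\to0$*
$$\|w-\bar u\|_2\ge\frac{c\,\delta^{(2q-1)/(4q-2k-2)}}{\log(1/\delta)} .$$

*Proof.* On $[-1,1]$ define functions $Y_j\ge0$ and measures $\nu_j\ge0$ by
$$Y_0=(-t)_+,\quad d\nu_0=t_+\,dt;\qquad Y_1=\tfrac12(-t)_+^2,\quad d\nu_1=\mathbf 1_{t>0}\,dt .$$
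For $j\ge2$, let $Y_j=t^2+(-1)^jt_+^{2j-1}/(2j-1)!$, and let $\nu_j$ be the unit atom at $0$.

In all cases $\nu_j$ lives on the zero set of $Y_j$, and $Y_j^{(2j)}-(-1)^j\nu_j$ is a polynomial. Moreover, $Y_p^{(p)}$ is a polynomial of degree less than $k$ plus a nonzero multiple of $t_+^{k-1}$.

Consider the system with controls $u_0,u_*$
$$\dot x_1=x_2+b+tu_*,\quad\dot x_2=x_3,\ \dots,\ \dot x_q=u_0,\qquad\dot b=u_*,\quad b(0)=0,\qquad y_*^{(p)}=u_* ,$$
under the constraints $y_*\ge0$ and $z=x_1-tb\ge0$. Here $\dot z=x_2$ and $z^{(q)}=u_0$. For $h=-z$ we have $\Gamma=2\bar u_*$.

Take $\bar z$ as above. On $[\frac12,1]$ the functions $\bar x_2,\dots,\bar x_q$ vanish, so the $x_2$-component of $\zeta$ is there a polynomial of degree at most $q-2$. By (5.2) and (2.2), on this interval

$$e(t)=\Pi(t)-(2\vartheta-1)\,\delta\int_{1/2}^t\bar u_*\,ds+O(\delta^2),\qquad\deg\Pi<q.\tag{5.3}$$

(a) Take the multiplier $\mu^0$ for $z$, and take $\bar y_*=Y_p(t-\frac34)$ with the correspondingly shifted measure $\nu_p$. Then $F$ is a polynomial.

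Let $\delta=\ell^{2q-k}$. By (5.3), condition (5.1) holds with $j=k$ on the cell with origin $\frac34$. Lemma 5.2 with $n=1$ and $m=\ell/4$ gives $d+\delta\ge c\ell^{q+1/2}$. Since $\delta\le\ell^{q+1}$, assertion (a) follows.

(b) We add constraints whose touch points put an atom of $\mu$ into every window. For $l\in\mathcal L$, introduce a control $u_l$ and a constraint $y_l\ge0$ with $y_l^{(q)}=u_l-u_0$.

Choose smooth functions $\chi_s\ge0$, $s=1,2,\dots$, with disjoint supports in $(\frac34,1)$. Let $\chi_s=1$ on an interval $[\tau_s-2r_s,\tau_s+2r_s]$. For $j\in\{p,q\}$ and $|\tau-\tau_s|\le r_s$, the function
$$\big(\chi_sY_j(\cdot-\tau)\big)^{(2j)}-(-1)^j\chi_s\,\nu_j(\cdot-\tau)\tag{5.4}$$
is smooth, with bounds uniform in $\tau$.

Choose $m_s\downarrow0$ so fast that the following quantities, multiplied by $m_s$, are at most $2^{-s}$ for all such $j$ and $\tau$:

- the $C^s$ norm of (5.4);
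- the mass of $\chi_s\nu_j(\cdot-\tau)$;
- the variation of $(\chi_sY_j(\cdot-\tau))^{(j+1)}$.

Then choose reciprocals of integers $\ell_s\le\min\{e^{-1/m_s},\,r_s/(q+1)\}$. Let $y^0\ge0$ be smooth, greater than $\bar z$ on $[0,\frac12]$ and zero on $[\frac34,1]$. Put
$$\bar y_*=y^0+\sum_sm_s\chi_sY_p(\cdot-\tau_s),\qquad\mu_*=\sum_sm_s\chi_s\,\nu_p(\cdot-\tau_s),$$
$$\bar y_l=y^0-\bar z+\sum_sm_s\chi_sY_q(\cdot-\tau_s-l\ell_s),\qquad\mu_l=\sum_sm_s\,\nu_q(\cdot-\tau_s-l\ell_s).$$
For $z$ take the multiplier $\mu=\mu^0+\sum_l\mu_l$. It lives on $[\frac12,1]$, where $\bar z=0$.

The measures $\mu_l$ cancel in the component of $F$ corresponding to $u_0$, which remains a polynomial. The other components are smooth by the choice of $m_s$. The same choice makes $\dot{\bar u}$ a function of bounded variation.

Take the uniform grid with $\delta=\ell_s^{2q-k-1}$ and the cell of size $\ell_s$ with origin $\tau_s$. The centre of each window carries an atom of $\mu$ of mass $m_s$. By (5.3), condition (5.1) holds with $j=k$, $a=cm_s$ and $M$ independent of $s$. For large $s$, Lemma 5.2 gives
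$$d+\delta\ge c\,m_s\ell_s^{q-1/2}.$$
Since $\delta\le\ell_s^q$ and $m_s\ge1/\log(1/\ell_s)$, assertion (b) follows. ■

The exponent in Theorem 5.4(a) is less than one. Constraints of any other orders can be added to that example as separate chains of integrators which are never active. Together with Theorem 4.3(b), this gives the following criterion.

**Corollary 5.5.** *Let a finite list of orders be given. The explicit or implicit Euler scheme on uniform grids has $L^2$ error $O(\delta)$ for all problems with these orders satisfying (A)–(C) if and only if the orders are all equal or none exceeds two.*

The exponent of Theorem 5.3 tends to $\frac12$ as $q\to\infty$. Hence no exponent above $\frac12$ is valid for a class of constraints and measures as wide as that of [1]. The loss comes from the one-sided rule at the jumps: under (A)–(C), the symmetric rule $\vartheta=\frac12$ has first order on every scale.

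One case is not settled exactly. Suppose $p\le1$, $q\ge3$, and $\dot{\bar u}$ is not known to have bounded variation. Then (4.5) and (4.6), with $j=2$ and $\delta=\ell^{2q-2}$, give the exponent $q/(2q-2)$ on uniform grids. We do not claim that this exponent is best. Corollary 5.5 does not depend on this case.
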